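# Location estimation in functional spaces with optimal breakdown point and, at unimodal elliptical models of known shape, minimax bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

The breakdown point tells us when the bias caused by outliers is finite. This article determines how small that bias can be. At unimodal elliptical distributions on a separable Hilbert space, with scatter operator known up to a scalar, one location functional attains the minimax bias at every contamination proportion $\varepsilon<1/2$. In each direction its maximum bias equals that of the univariate median. A sample counterpart has the optimal breakdown point at every sample. For Gaussian data with added outliers, in a proportion bounded away from one half, its error is at most the minimax bias plus a term of the order of the sampling error. When the scatter is unknown and $\varepsilon$ is given, a second estimator has the same breakdown point and comes within a factor arbitrarily close to $\sqrt{2(1-\varepsilon)}$ of the minimax bias. For small $\varepsilon$ that factor cannot be reduced to one.

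*Key Words:* Breakdown point; Elliptical processes; Maximum bias; Multivariate median; Robust statistics.

## 1 Introduction

Curves and surfaces are hard to screen for outliers, so estimators of their center must be resistant by construction. Gervini (2010) proposed a trimmed mean and covariance for data in a Hilbert space $\mathcal H$. Each observation is ranked by the radius it needs to cover a fraction $\alpha$ of the sample, and the fraction $\beta$ with the largest radii is discarded. His Proposition 2 gives the breakdown point $\min(\lceil\alpha n\rceil,\lfloor\beta n\rfloor+2)/n$ for $\alpha,\beta\le 1/2$ and $\lceil\alpha n\rceil\ge3$. The best choice yields $\lceil n/2\rceil/n$, which no translation equivariant location estimator can exceed (Lopuhaä and Rousseeuw 1991).

What can be improved is the size of the error before breakdown. Trimming by distance overlooks a tight group of outliers that lies nearer to the center than a typical observation. For a standard normal distribution on $\mathbb R^d$, such a group can be at a distance of order $\sqrt d$. The relevant quantity is the maximum bias of a functional $T$ at a distribution $P$ with center $\mu$,
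$$
B(T,P,\varepsilon)=\sup\{\|T(Q)-\mu\|: Q=(1-\varepsilon)P+\varepsilon R\},
$$
where $R$ ranges over all distributions. Throughout, we write $p_\varepsilon=1/\{2(1-\varepsilon)\}$. On the line, Huber (1964) showed that the median minimizes the maximum bias at a symmetric unimodal distribution $F$, with value $F^{-1}(p_\varepsilon)$.

In higher dimensions the known upper bounds exceed Huber's value. Smooth, locally linear estimators lose a factor of order $\sqrt d$ (He and Simpson 1993). For small $\varepsilon$, a factor of about two is achieved by minimum distance functionals (Donoho and Liu 1988), Tukey's median (Chen and Tyler 2002) and projection estimators (Tyler 1994; Adrover and Yohai 2002). For normal data with known covariance, Diakonikolas et al. (2018) reached the factor $\sqrt2$ as $\varepsilon\to0$, in polynomial time. This factor comes from Jung's inequality between diameter and circumradius, and Gupta et al. (2023) showed that it is unavoidable if only a covariance bound is assumed. Other work gives error rates up to constant factors, often against stronger adversaries (Chen et al. 2018; Minasyan and Zhivotovskiy 2023; Chen et al. 2024; Peng and Neykov 2026; Hammami 2026). To our knowledge, the exact minimax bias has not been determined in dimension two or more, even at the spherical normal model.

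We show that, at unimodal elliptical models of known shape, no factor is lost in any dimension, finite or infinite. The method compares the masses of *wedges*, which are intersections of two half-spaces. Splitting space into the Voronoi cells of the points that determine a circumscribed ball is an idea from convex geometry, where Linhart (1977) used it to bound mean width by circumradius. Here we find that three cells always suffice, and this leads to finite-sample bounds of the right order. For unknown shape, we combine half-spaces with trimming and improve on the factor $\sqrt2$.

The estimators are defined in Section 2. Section 3 treats their finite-sample behavior and Section 4 their population bias. Section 5 compares the constants and states what is left open. All proofs are in the Appendix.

## 2 Half-space and wedge estimators: definition

Let $\mathcal H$ be a real separable Hilbert space and let $Q_n$ be the empirical measure of $X_1,\dots,X_n$. Both constructions assign a radius to every potential center and then take a point common to all the resulting closed balls. A ball of infinite radius is the whole space.

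Fix a trimming proportion $\beta\in[0,1/2)$ and a number $\eta\in(0,1]$. For a probability $Q$ and $v\in\mathcal H$, the *half-space radius* $s_Q(v)$ is the infimum of the $s>0$ for which some measurable $w:\mathcal H\to[0,1]$ satisfies $\int w\,dQ=1-\beta$ and
$$
\int_{\{x:\langle x-v,u\rangle\le ts\}}w\,dQ>\frac{1-\beta+t\beta}{2}
\quad\text{for all }\|u\|=1,\ t\in[\eta,1]. \tag{1}
$$

Next, work in $\mathbb R^d$, with norm $|\cdot|$. Two unit vectors $e,e'$ at an angle $\gamma\in[0,\pi/2]$ define the wedge
$$
A=\{y:\langle y,e\rangle>0,\ \langle y,e'\rangle>0\},\qquad \omega(A)=\frac{\pi-\gamma}{2\pi}\in\Big[\frac14,\frac12\Big].
$$
Here $\omega(A)$ is the fraction of directions that lie in $A$. We say that $A$ is *adapted* to a unit vector $u$ if $a=\langle u,e\rangle$ and $a'=\langle u,e'\rangle$ satisfy
$$
a\ge a'\cos\gamma,\qquad a'\ge a\cos\gamma,\qquad a+a'\ge4\omega(A). \tag{2}
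$$
These conditions force $a,a'\in[0,1]$. The half-space with $e=e'=u$ is an example. The *wedge radius* $\rho_Q(v)$ is the infimum of the $\rho\ge0$ such that
$$
Q(v-Ru+A)>\omega(A)\quad\text{for all }R>\rho,\ |u|=1,\ A\text{ adapted to }u. \tag{3}
$$
Thus, seen from any point farther away than $\rho_Q(v)$, the wedges facing $v$ hold more than their share of the mass.

To use wedges in $\mathcal H$, take a strictly positive trace-class operator $\Gamma$, called the *shape*. Let its eigenvalues be $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenfunctions $\phi_k$. Put $W_dx=(\lambda_k^{-1/2}\langle x,\phi_k\rangle)_{k\le d}$, and let $\rho_d(v)$ be the wedge radius of $W_dv$ under the image of $Q$ by $W_d$. For a finite $D\le\dim\mathcal H$, let $\Pi$ be the projection onto $\mathcal H_D=\operatorname{span}(\phi_1,\dots,\phi_D)$. Set $c_d=\lambda_d-\lambda_{d+1}$ for $d<D$ and $c_D=\lambda_D$. Then
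$$
\|\Pi x\|^2=\sum_{d\le D}c_d|W_dx|^2,\qquad\text{and we define}\qquad \bar\rho(v)^2=\sum_{d\le D}c_d\rho_d(v)^2, \tag{4}
$$
omitting the terms with $c_d=0$.

**Proposition 1** *For every probability $Q$, each of the following families has a common point:*

*(a) the balls with centers $v\in\mathcal H$ and radii $Ks_Q(v)$, where $K^2=2-2\beta(1-\eta^2)$;*

*(b) the balls with centers $v\in\mathbb R^d$ and radii $\rho_Q(v)$, when $Q$ is a probability on $\mathbb R^d$;*

*(c) the balls in $\mathcal H_D$ with centers $v\in\mathcal H_D$ and radii $\bar\rho(v)$.*

The essential point is that the radii in (b) and (c) need no inflation.

The intersection in (a) is closed, convex and bounded. Let $S_{\beta,\eta}(Q)$ be the center of the smallest ball containing it; this center belongs to the intersection. Our first estimator is $\tilde\mu=S_{\beta,\eta}(Q_n)$, which does not involve $\Gamma$. The special case $S_{0,1}$ is the familiar combination of projection medians with Jung's inequality, and we use it as a pilot.

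For the second estimator, let $M$ be the intersection in (c) for $Q=Q_n$. Let $h=\lfloor n/2\rfloor+1$. As in Gervini (2010), let $r_i$ be the radius of the smallest ball centered at $\Pi X_i$ that contains $h$ of the points $\Pi X_j$. Put
$$
G=\{x\in\mathcal H_D:\|x-\Pi X_i\|\le2nr_i\text{ for all }i\}.
$$
Any two of the balls of radius $r_i$ share a point, so $G$ contains each $\Pi X_i$ with minimal $r_i$. Let $\mu'\in\mathcal H_D$ and $\mu''\in\mathcal H_D^\perp$ be the pilot estimates computed within these subspaces from $\{\Pi X_i\}$ and $\{X_i-\Pi X_i\}$. The *wedge estimator* is
$$
\hat\mu=\operatorname{proj}_G(\operatorname{proj}_M\mu')+\mu'', \tag{5}
$$
where proj is the nearest-point map. The projection onto $G$ is only a safeguard for samples unrelated to the model.

Either location estimate can be accompanied by a trimmed covariance. Average $(X_i-\hat\mu)\otimes(X_i-\hat\mu)$ over the $h$ observations nearest to $\hat\mu$, including ties, and likewise for $\tilde\mu$.

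## 3 Finite sample properties: breakdown point and error bounds

As in Gervini (2010), the breakdown point is the smallest fraction of observations whose replacement can make the norm of the estimate unbounded.

**Proposition 2** *For every sample and all admissible $\beta,\eta,\Gamma,D$, both $\tilde\mu$ and $\hat\mu$ have breakdown point $\lceil n/2\rceil/n$, and the accompanying covariances have breakdown point at least $\lceil n/2\rceil/n$. The estimator $\tilde\mu$ is equivariant under $x\mapsto aUx+b$, with $a\neq0$ and $U$ unitary. So is $\hat\mu$, if each $\phi_k$ is replaced by $U\phi_k$. Multiplying $\Gamma$ by a positive scalar leaves $\hat\mu$ unchanged.*

The breakdown point is therefore no longer limited by the trimming proportion. When $\mathcal H=\mathbb R^d$, $\Gamma=I$ and $D=d$, the wedge estimator has no tuning parameter and is equivariant under all similarities.

We say that the law $P$ of $\mu+Z$ is *unimodal elliptical with shape $\Gamma$* if, for every $d$, the vector $W_dZ$ has a density that is a non-increasing function of the Euclidean norm. Let $F$ be the distribution function of $W_1Z$. Then $\langle Z,u\rangle$ is distributed as $\sigma(u)W_1Z$, where $\sigma(u)^2=\langle\Gamma u,u\rangle$. Examples are the Gaussian processes with covariance proportional to $\Gamma$ and all their scale mixtures, including Student and Cauchy processes. The estimator does not use $F$.

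In the next two propositions the sample consists of $N=n-m$ independent draws from $P$, with empirical measure $P_N$, and $m$ outliers. The outliers may depend on those draws in any way. Each bound holds on an event determined by the $N$ draws, simultaneously for all choices of the outliers.

**Proposition 3** *Let $P$ be unimodal elliptical with shape $\Gamma$.*

*(a) Suppose $m/n\to\varepsilon<1/2$. Take $D=\dim\mathcal H$ if this is finite, and otherwise let $D\to\infty$ with $D/n\to0$. Then*
$$
\|\hat\mu-\mu\|\le\lambda_1^{1/2}F^{-1}(p_\varepsilon)+o_P(1).
$$

*(b) For each $\varepsilon_0<1/2$ there are $c,C>0$, depending only on $\varepsilon_0$, with the following property. Let $P=N(\mu,\Sigma)$ with $\Sigma$ proportional to $\Gamma$, let $D=\min(\lceil cn\rceil,\dim\mathcal H)$, $m\le\varepsilon_0n$ and $1\le t\le cn$. With probability at least $1-2e^{-t}$,*
$$
\|\hat\mu-\mu\|\le\|\Sigma\|^{1/2}\,\Phi^{-1}(p_{m/n})+C\sqrt{\frac{\operatorname{tr}\Sigma+t\|\Sigma\|}{n}}. \tag{6}
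$$

The first term in (6) is exactly the minimax bias found in Section 4. The second has the order of the error of the sample mean when there are no outliers. The estimator needs neither $m$ nor $t$.

We now drop all knowledge of the shape. Say that the law $P$ of $\mu+Z$ has *symmetric unimodal projections* if every $\langle Z,u\rangle$ is symmetric about zero, with a distribution function concave on $[0,\infty)$. This class contains all the models above. It also contains the Karhunen–Loève expansions with independent symmetric unimodal scores. For $1/2\le p<1$, put
$$
q_P(p)=\inf\{s\ge0:\Pr(\langle Z,u\rangle\le s)\ge p\text{ for all }\|u\|=1\}.
$$
At a unimodal elliptical model, $q_P(p)=\lambda_1^{1/2}F^{-1}(p)$.

**Proposition 4** *Let $P$ have symmetric unimodal projections, fix $\beta$ and $\eta$, and suppose $m\le\beta n$. Then, as $n\to\infty$,*
$$
\|\tilde\mu-\mu\|\le\sqrt{2-2\beta(1-\eta^2)}\;q_P(p_\beta)+o_P(1).
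$$
*The leading term also bounds $B(S_{\beta,\eta},P,\beta)$.*

For small $\eta$ the factor is close to $\sqrt{2(1-\beta)}$. This is below $\sqrt2$ for every $\beta>0$, and it tends to one at the breakdown point. No moments are assumed.

## 4 Functional forms and minimax bias

For a probability $Q$ on $\mathcal H$, let $\rho^*(v)$ be the supremum of $\rho_d(v)$ over the $d$ with $\lambda_d>\lambda_{d+1}$. In finite dimension, $d=\dim\mathcal H$ is included. For each $v$ with $\rho^*(v)<\infty$, consider the compact ellipsoid
$$
E(v)=\{v+\rho^*(v)\Gamma^{1/2}y:\|y\|\le1\}=\{x:|W_d(x-v)|\le\rho^*(v)\text{ for all }d\}.
$$
Let $T_\Gamma(Q)$ be the point of $\bigcap_vE(v)$ nearest to $S_{0,1}(Q)$. If there is no such $v$, the intersection is understood to be $\mathcal H$.

**Proposition 5** *The functional $T_\Gamma$ is well defined for every $Q$, and it is translation and scale equivariant. Let $P$ be unimodal elliptical with shape $\Gamma$, and let $0\le\varepsilon<1/2$. Then, for every $u\in\mathcal H$,*
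$$
\sup_R\big|\langle T_\Gamma((1-\varepsilon)P+\varepsilon R)-\mu,u\rangle\big|=\sigma(u)F^{-1}(p_\varepsilon), \tag{7}
$$
*and no translation equivariant functional makes the left side smaller. In particular,*
$$
\min_TB(T,P,\varepsilon)=B(T_\Gamma,P,\varepsilon)=\lambda_1^{1/2}F^{-1}(p_\varepsilon),
$$
*where the minimum is over translation equivariant functionals, even those that depend on $\varepsilon$, $F$ and $\Gamma$.*

The right side of (7) is the maximum bias of the univariate median of $\langle X,u\rangle$. The medians of the various projections are usually not the projections of any single point. Nevertheless, one point of $\mathcal H$ meets all their worst-case guarantees at once.

Some information about the shape is needed for this conclusion.

**Proposition 6** *Let $T_\varepsilon$ be arbitrary functionals on the distributions of $\mathbb R^2$. With $P$ ranging over the uniform distributions on solid ellipses,*
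$$
\liminf_{\varepsilon\downarrow0}\ \sup_P\frac{B(T_\varepsilon,P,\varepsilon)}{q_P(p_\varepsilon)}\ge\frac{16}{9\sqrt3}>1.
$$

## 5 Comparison and limitations

Table 1 evaluates the formulas at $N(\mu,I)$ in $\mathbb R^d$, for $d\ge2$. The first row is the maximum bias $\Phi^{-1}\{(1+\varepsilon)p_\varepsilon\}$ of Tukey's median (Chen and Tyler 2002), which breaks down at $\varepsilon=1/3$.

| | $\varepsilon=.10$ | $.20$ | $.30$ | $.40$ |
|---|---|---|---|---|
| Tukey's median | .28 | .67 | 1.47 | $\infty$ |
| Bound from Jung's inequality | .20 | .45 | .80 | 1.37 |
| Bound for $S_{\varepsilon,\eta}$ as $\eta\to0$, shape unknown | .19 | .40 | .67 | 1.06 |
| $T_\Gamma$, equal to the lower bound | .14 | .32 | .57 | .97 |

Table 1: Maximum biases and bias bounds at the spherical normal model.

Several questions remain. For unknown shape, we have not found the exact minimax bias; Proposition 6 does not exclude that it equals Huber's value for Gaussian laws. Propositions 3 and 4 concern outliers added to a random sample, and they do not cover an adversary who also chooses which good observations to delete. For the covariance we prove only the breakdown point. Finally, we give no efficient algorithm for either estimator.

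## Appendix

### Auxiliary results

For weights $\pi_j\ge0$ with sum one, write $\operatorname{var}_\pi(v)=\sum_j\pi_j\|v_j-\sum_l\pi_lv_l\|^2$. The first lemma is the standard argument behind the extension theorem of Kirszbraun (1934).

**Lemma 1** *If closed balls with centers $v_j$ and finite radii $\rho_j$ have a common point, then $\operatorname{var}_\pi(v)\le\sum\pi_j\rho_j^2$ for all finitely supported $\pi$. If they have none, there is a finitely supported $\pi$ such that $x=\sum\pi_jv_j$ satisfies $\|x-v_j\|>\rho_j$ whenever $\pi_j>0$. In particular, the inequality fails for that $\pi$.*

*Proof.* A common point $x$ gives $\operatorname{var}_\pi(v)\le\sum\pi_j\|x-v_j\|^2\le\sum\pi_j\rho_j^2$. If there is none, weak compactness gives a finite subfamily with none. Over this subfamily, the strongly convex function $\max_j(\|x-v_j\|^2-\rho_j^2)$ attains a positive minimum. Zero is a subgradient at the minimizer, so the minimizer is a convex combination of the $v_j$ that attain the maximum there. ∎

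**Lemma 2** *Suppose the convex hull of finitely many unit vectors contains the origin. Then two or three of them have pairwise disjoint adapted wedges $A_j$ with $\sum\omega(A_j)=1$.*

*Proof.* Let $u_1,u_2$ be a pair at maximal distance. If $u_2=-u_1$, take the two open half-spaces. Otherwise, the hypothesis provides a vector $u_3$ with $\langle u_3,u_1+u_2\rangle\le0$. It differs from $u_1$ and $u_2$, so the three points form a nondegenerate triangle. Let $\gamma_j$ be its angle at $u_j$ and $\ell_j$ the length of the opposite side. Then
$$
\ell_1^2+\ell_2^2=4-2\langle u_3,u_1+u_2\rangle\ge4>\ell_3^2 .
$$
The largest angle is $\gamma_3$, so the triangle is acute. By the law of cosines,
$$
\ell_3^2\ge(\ell_1^2+\ell_2^2)(1-\cos\gamma_3)\ge8\sin^2(\gamma_3/2).
$$
Concavity of the sine on $[0,\pi/4]$ gives $\ell_3\ge4\gamma_3/\pi$. Since $(\sin x)/x$ decreases on $(0,\pi/2]$, the law of sines then gives
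$$
\ell_j\ge4\gamma_j/\pi,\qquad j=1,2,3. \tag{8}
$$

Let $A_j$ be the set of $y$ with $\langle y,u_j-u_l\rangle>0$ for both $l\neq j$. These wedges are disjoint, and $\omega(A_j)=(\pi-\gamma_j)/(2\pi)$, which sum to one.

We check (2) for $A_1$; the other cases are identical. The normals are $e=(u_1-u_2)/\ell_3$ and $e'=(u_1-u_3)/\ell_2$, so $a=\ell_3/2$ and $a'=\ell_2/2$. The first two conditions follow from acuteness and the identities
$$
\ell_3=\ell_2\cos\gamma_1+\ell_1\cos\gamma_2,\qquad \ell_2=\ell_3\cos\gamma_1+\ell_1\cos\gamma_3 .
$$
For the third, (8) gives $a+a'\ge2(\gamma_2+\gamma_3)/\pi=4\omega(A_1)$. ∎

**Lemma 3** *Let $Y\in\mathbb R^d$ be spherically symmetric, with a continuous marginal distribution function $F$ that is concave on $[0,\infty)$. If $A$ is adapted to $u$ and $R\ge0$, then*
$$
\Pr(Y+Ru\in A)\ge2\omega(A)F(R).
$$

*Proof.* If $\gamma=0$, then (2) forces $e=e'=u$ and equality holds. Let $\gamma>0$, $\xi=\langle Y,e\rangle$ and $\xi'=\langle Y,e'\rangle$. The event in question is $\{\xi>-aR,\ \xi'>-a'R\}$. By the first two conditions in (2), it contains
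$$
\{\xi>0,\ \xi'>0\},\qquad\{-aR<\xi<0,\ \xi'>\xi\cos\gamma\},\qquad\{-a'R<\xi'<0,\ \xi>\xi'\cos\gamma\}.
$$
These events are disjoint. Indeed, the last two together would imply both $\xi'>\xi$ and $\xi>\xi'$.

The first event has probability $\omega(A)$. The variable $\xi'-\xi\cos\gamma$ is a coordinate orthogonal to $\xi$. By reflection symmetry, the second event therefore has probability $\{F(aR)-1/2\}/2$. By concavity, this is at least $a\{F(R)-1/2\}/2$. The third event is treated in the same way. The total is at least
$$
\omega(A)+\frac{a+a'}2\Big\{F(R)-\frac12\Big\}\ge2\omega(A)F(R). \qquad∎
$$

### Proof of Proposition 1

(a) First note that
$$
Q\{x:\|x-v\|\le r\}>1/2\quad\Longrightarrow\quad s_Q(v)\le r/\eta. \tag{9}
$$
This holds because $w$ can be chosen with total mass $1-\beta$ and with mass above $1/2$ on that ball. In particular, all the radii are finite.

Take finitely many $v_j$, numbers $s_j>s_Q(v_j)$, and functions $w_j$ satisfying (1). Put $g_j=1-w_j$ and $\kappa_{jl}=\beta^{-1}\int g_jg_l\,dQ\in[0,1]$, with $\kappa_{jl}=0$ if $\beta=0$. Let $t=\max(\eta,1-\kappa_{jl})$.

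Suppose $\|v_j-v_l\|>t(s_j+s_l)$. Apply (1) at $v_j$ and at $v_l$, each in the direction of the other point. The two half-spaces are disjoint, so
$$
1-\beta+t\beta<\int\max(w_j,w_l)\,dQ\le1-\int g_jg_l\,dQ=1-\beta\kappa_{jl}.
$$
This contradicts $t\ge1-\kappa_{jl}$. Since $t^2\le1-(1-\eta^2)\kappa_{jl}$, we conclude that
$$
\|v_j-v_l\|^2\le(s_j+s_l)^2-4(1-\eta^2)s_js_l\kappa_{jl}.
$$

Let $\bar s=\sum\pi_js_j$. For $\beta>0$, the Cauchy–Schwarz inequality gives
$$
\sum_{j,l}\pi_j\pi_ls_js_l\kappa_{jl}=\beta^{-1}\int\Big(\sum_j\pi_js_jg_j\Big)^2dQ\ge\beta\bar s^2,
$$
and the resulting inequality is trivial for $\beta=0$. Hence
$$
\operatorname{var}_\pi(v)=\frac12\sum_{j,l}\pi_j\pi_l\|v_j-v_l\|^2\le\sum_j\pi_js_j^2+\{1-2\beta(1-\eta^2)\}\bar s^2\le K^2\sum_j\pi_js_j^2 .
$$
Let $s_j\downarrow s_Q(v_j)$ and apply Lemma 1.

(b) Suppose there is no common point. By Lemma 1, some $x$ is a convex combination of centers $v_j$ with $R_j=|v_j-x|>\rho_Q(v_j)$. The convex hull of the unit vectors $u_j=(v_j-x)/R_j$ contains the origin. Take the wedges of Lemma 2. Since $x=v_j-R_ju_j$, condition (3) gives $Q(x+A_j)>\omega(A_j)$. These sets are disjoint, so $Q$ would have mass greater than one.

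(c) Take finitely many $v_j\in\mathcal H_D$ with $\bar\rho(v_j)<\infty$. By (4), part (b) and Lemma 1,
$$
\operatorname{var}_\pi(v)=\sum_dc_d\operatorname{var}_\pi(W_dv)\le\sum_dc_d\sum_j\pi_j\rho_d(v_j)^2=\sum_j\pi_j\bar\rho(v_j)^2.
$$
A second application of Lemma 1 finishes the proof.

### Proof of Proposition 2

Under the stated transformations all radii are multiplied by $|a|$. Nearest-point maps and centers of smallest enclosing balls are equivariant. Rescaling $\Gamma$ leaves $\bar\rho$ unchanged. This proves the equivariance statements.

Let $L$ be the diameter of the original sample, and replace fewer than $n/2$ observations. At least $h$ original observations remain; let $X_i$ be one of them. By (9), $\|\tilde\mu-X_i\|\le KL/\eta$. Likewise, $\|\mu''-(X_i-\Pi X_i)\|\le\sqrt2L$. Also $r_i\le L$, so $\|\Pi\hat\mu-\Pi X_i\|\le2nL$. Thus both estimates stay bounded. So do their distances to the $h$ nearest observations, and hence the covariances.

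Conversely, shift $\lceil n/2\rceil$ observations by $b$, or shift the remaining ones by $-b$. The two contaminated samples are translates of each other, so their estimates differ by $b$. One of the estimates is unbounded as $\|b\|\to\infty$.

### Proof of Proposition 3

Put $p=p_{m/n}=n/(2N)$, so that $Q_n\ge P_N/(2p)$. Let $\Delta_d$ be the supremum of $|P_N-P|$ over the sets $W_d^{-1}(J)$, where $J$ is an intersection of two open half-spaces of $\mathbb R^d$. These numbers are non-decreasing in $d$. Define
$$
\theta=\inf\{s\ge0:P_N\{x:\langle x-\mu,u\rangle\le s\}>p\text{ for all unit }u\perp\mathcal H_D\}.
$$
We first show that, whenever $p+2\Delta_D<1$,
$$
\|\hat\mu-\mu\|^2\le\sum_{d\le D}c_d\{F^{-1}(p+2\Delta_d)\}^2+2\theta^2. \tag{10}
$$

By Lemma 3 and $\omega(A)\ge1/4$, the image of $Q_n$ under $W_d$ gives the set $W_d\mu-Ru+A$ a mass of at least
$$
\frac{2\omega(A)F(R)-\Delta_d}{2p}\ge\omega(A)\,\frac{F(R)-2\Delta_d}{p}.
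$$
The function $F$ is strictly increasing on the part of $[0,\infty)$ where $F<1$. Therefore $\rho_d(\mu)\le F^{-1}(p+2\Delta_d)$. Consequently, the squared distance from any point of $M$ to $\Pi\mu$ is at most the sum in (10).

Next we show that $\Pi\mu\in G$. Suppose instead that $z=\|\Pi X_i-\Pi\mu\|>2nr_i$ for some $i$. Put $u=(\Pi X_i-\Pi\mu)/z$ and $V=\{x:|\langle x-X_i,u\rangle|\le r_i\}$. Concavity of $F$ gives
$$
P(V)\le\frac{r_i}{z+r_i}<\frac1{2n}.
$$
On the other hand, at most $n-h\le(n-1)/2$ observations lie outside $V$, so $P_N(V^c)\le p-1/(2n)$. The set $V^c$ is a union of two open half-spaces. Hence $P(V^c)\le p+2\Delta_D-1/(2n)<1-1/(2n)$, a contradiction.

Projection onto the convex set $G$ therefore does not increase the distance to $\Pi\mu$. Finally, the pilot's half-space radius at $\mu-\Pi\mu$ is at most $\theta$. Thus $\|\mu''-(\mu-\Pi\mu)\|\le\sqrt2\theta$, which proves (10).

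The sets defining $\Delta_d$ form a class of Vapnik–Chervonenkis dimension $O(d)$. Hence $E\Delta_d\le C_1\sqrt{d/N}$ for an absolute constant $C_1$ (Vershynin 2018, sec. 8.3). By the bounded differences inequality, $\Delta_d$ exceeds its mean by more than $\sqrt{(d+t)/(2N)}$ with probability at most $e^{-d-t}$. Sum over $d$ and use $N>n/2$. For an absolute constant $C_0$, with probability at least $1-e^{-t}$,
$$
\Delta_d\le C_0\sqrt{(d+t)/n}\quad\text{for all }d. \tag{11}
$$

(a) By (11), $\Delta_D\to0$ in probability. In finite dimension, $\theta=0$. Otherwise, for each $s>0$, the fraction of the $N$ draws with $\|Z-\Pi Z\|>s$ has expectation tending to zero. Hence $\theta\to0$ in probability. Now use (10), the identity $\sum c_d=\lambda_1$, and the continuity of $F^{-1}$ on $[1/2,1)$.

(b) We may take $\Gamma=\Sigma$ and $F=\Phi$. Choose $c$ so that $2C_0\sqrt{3c}\le(1-p_{\varepsilon_0})/2$. Since $D+t\le3cn$, on the event (11) all the arguments of $\Phi^{-1}$ in (10) lie in $[1/2,(1+p_{\varepsilon_0})/2]$. On this interval $\Phi^{-1}$ is Lipschitz. We have $\sum c_d=\lambda_1$ and $\sum dc_d\le\operatorname{tr}\Sigma$. By Minkowski's inequality, the square root of the sum in (10) is then at most
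$$
\lambda_1^{1/2}\Phi^{-1}(p)+C'\sqrt{(\operatorname{tr}\Sigma+t\lambda_1)/n},
$$
where $C'$ depends only on $\varepsilon_0$.

If $D=\dim\mathcal H$ we are done. Otherwise, let $H$ be the empirical second-moment operator of the $N$ vectors $Z_i-\Pi Z_i$. Chebyshev's inequality gives $\theta^2\le\|H\|/(1-p)$. The Chevet–Gordon inequality (Gordon 1985) and Gaussian concentration give, with probability at least $1-e^{-t}$,
$$
\|H\|^{1/2}\le\lambda_{D+1}^{1/2}\big(1+\sqrt{2t/N}\big)+\sqrt{\operatorname{tr}\Sigma/N}.
$$
Since $\lambda_{D+1}\le\operatorname{tr}\Sigma/(cn)$, inequality (6) follows.

### Proof of Proposition 4

The function $q_P$ is finite, non-decreasing and convex on $[1/2,1)$, and so it is continuous. Write $p=p_\beta$. Fix $p'\in(p,1)$ and $0<\delta<\eta(p'-p)$, and put $s=q_P(p')+\delta/\eta$. By concavity, for all unit $u$ and $t\in[\eta,1]$,
$$
P\{x:\langle x-\mu,u\rangle\le tq_P(p')\}\ge\tfrac12+t(p'-\tfrac12).
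$$
Empirical measures on a separable metric space converge almost surely in the Prokhorov metric (Dudley 2002, theorems 11.3.3 and 11.4.1). When the distance between $P_N$ and $P$ is below $\delta$, we get, for all such $u$ and $t$,
$$
P_N\{x:\langle x-\mu,u\rangle\le ts\}\ge\tfrac12+t(p'-\tfrac12)-\delta>\tfrac12+t(p-\tfrac12).
$$
Since $Q_n\ge(1-\beta)P_N$, there is a $w$ with values in $[0,1]$ such that $w\,dQ_n=(1-\beta)\,dP_N$. Multiplying the last display by $1-\beta$ gives (1) at $v=\mu$. Hence $\|\tilde\mu-\mu\|\le Ks$. Let $\delta\downarrow0$ and then $p'\downarrow p$.

The population bound follows by the same argument, with $P$ in place of $P_N$ and any $Q\ge(1-\beta)P$ in place of $Q_n$.

### Proof of Proposition 5

Take $v_1,\dots,v_k$ with finite $\rho^*(v_j)$. For each $d$ in the definition of $\rho^*$, Proposition 1(b) gives a point $y_d$ with $|y_d-W_dv_j|\le\rho^*(v_j)$ for all $j$. In finite dimension, the choice $d=\dim\mathcal H$ already yields a common point of the $E(v_j)$.

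In infinite dimension, define $x_d$ by $W_dx_d=y_d$, with its remaining coordinates equal to those of $v_1$. Then $x_d$ lies in the compact set $E(v_1)$. Any limit point $x$ as $d\to\infty$ satisfies $|W_{d'}(x-v_j)|\le\rho^*(v_j)$ for all $d'$ and $j$. So it lies in every $E(v_j)$. By compactness, the whole family has a common point, and $T_\Gamma$ is well defined. Equivariance follows as in Proposition 2.

Put $b=F^{-1}(p_\varepsilon)$ and let $Q\ge(1-\varepsilon)P$. For $R>b$, Lemma 3 bounds the mass in (3), at the center $W_d\mu$, from below by
$$
2(1-\varepsilon)\omega(A)F(R)>\omega(A).
$$
Thus $\rho^*(\mu)\le b$, and $T_\Gamma(Q)=\mu+b\Gamma^{1/2}y$ for some $\|y\|\le1$. This gives the upper bound in (7) and the bound $\lambda_1^{1/2}b$ for the norm.

The lower bound is Huber's two-point argument. For $u\neq0$, let $z=\Gamma u/\sigma(u)$, and let $P'$ be $P$ shifted by $2bz$. The densities of the images of $P$ and $P'$ under $W_d$ are ordered on each side of the hyperplane that bisects their centers. Their total variation distance is therefore $2F(b|W_dz|)-1$.

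As $d$ increases, $|W_dz|\uparrow1$, and the maps $W_d$ generate the Borel sets. Hence the total variation distance between $P$ and $P'$ is $2p_\varepsilon-1$. It follows that $Q=(1-\varepsilon)\max(P,P')$ is a probability. Both $Q$ and its shift by $-2bz$ dominate $(1-\varepsilon)P$.

For a translation equivariant $T$, the values of $\langle T,u\rangle$ at these two distributions differ by $2b\sigma(u)$. One of them is at least $b\sigma(u)$ away from $\langle\mu,u\rangle$. Taking $u=\phi_1$ gives the lower bound for the norm.

### Proof of Proposition 6

Let $e_1,e_2,e_3$ be unit vectors at mutual angles $2\pi/3$. For small $t>0$, let $P_j$ be uniform on the ellipse with center $te_j$, semi-axis $1-t/2$ along $e_j$, and area $\pi$. In polar coordinates about the origin, its boundary is
$$
r=1+t\big(\cos\psi_j-\tfrac12\cos2\psi_j\big)+O(t^2),
$$
uniformly in the angle $\psi_j$ measured from $e_j$.

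The coefficient of $t$ equals $1/2+\cos\psi_j-\cos^2\psi_j$. The three cosines sum to zero, so any two of them have sum at most one. The coefficient is therefore largest for the largest cosine. Averaging over $|\psi_j|\le\pi/3$ shows that the union of the ellipses has area $\pi/(1-\varepsilon)$, where
$$
\varepsilon=\frac{9\sqrt3}{4\pi}\,t+O(t^2).
$$
By continuity, every sufficiently small $\varepsilon>0$ arises in this way.

The uniform distribution $Q$ on the union dominates each $(1-\varepsilon)P_j$. The marginal density of the uniform distribution on the unit disc is $2/\pi$ at zero. Hence
$$
q_{P_j}(p_\varepsilon)=\frac{\pi\varepsilon}4+O(\varepsilon^2)=\frac{9\sqrt3}{16}\,t+O(t^2).
$$
Whatever the value of $T_\varepsilon(Q)$, it is at distance at least $t$ from one of the three centers. This proves the proposition.
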